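# Perfect Secrecy for a Crowd

Claude

*Autonomous unpublished manuscript*

### A Sharp Threshold

**Abstract.** Alice must make one public announcement that tells each of $k$ Bobs the state $X$ and tells an outsider nothing. She knows the Bobs' private signals, which are finitely supported and may be correlated with the state and with each other. For one Bob, Cavounidis, Furlan and Georgiadis-Harris showed that she can succeed exactly when his *load*, the largest column sum of his matrix of conditional probabilities, is at most one. We determine how far this test extends: bounds $\lambda_1,\dots,\lambda_k$ on the loads guarantee success if and only if they add up to at most one. Above that threshold we construct counterexamples. Up to it, we use a new extension of the Birkhoff–von Neumann Theorem to graphs that satisfy an eigenvalue condition.

> Three may keep a secret, if two of them are dead.
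> — Benjamin Franklin

## 1. Introduction

Alice observes a state $X$ and the private signals $Y_1,\dots,Y_k$ of $k$ receivers, all named Bob. All variables are finitely supported. She broadcasts a single signal $Z$. Each Bob must be able to recover $X$ from $Z$ and his own private signal, while Eve, who hears only $Z$, must learn nothing about $X$.

Cavounidis, Furlan and Georgiadis-Harris (2025) settle the case $k=1$. Define Bob $i$'s *load* as
$$\max_{y_i}\ \sum_{x\in\operatorname{supp}X}P_{Y_i\mid X}(y_i\mid x).$$
They prove that a lone Bob can be served if and only if his load is at most one. It is not enough for several Bobs to pass this test separately. Let $X$ and $W$ be independent fair bits, and let the Bobs hold $W$ and $W\oplus X$. Each has a flawless one-time pad, yet no secret broadcast informs both.

We show that loads must be added. Positive bounds $\lambda_1,\dots,\lambda_k$ on the loads guarantee a solution *if and only if* $\lambda_1+\dots+\lambda_k\le1$. This holds for every prior with at least two states. It is a statement about guarantees: particular distributions above the threshold can be solvable, as when all Bobs share one pad.

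Necessity comes from a single awkward event. In one state, there is a small chance that every Bob sees a certain symbol. In another, one randomly chosen Bob always sees it. Secrecy forces whatever Alice says in the first event to be said sometimes in the second state, and then the chosen Bob is confused. We also give examples in which the failure is large. When the loads total $\Lambda>1$, Alice can always make all the Bobs right with probability at least $1/\Lambda$. This is best possible when $k$ is a prime power and $\Lambda$ is either $k$ or a rational number at most $k-1$.

Sufficiency takes most of the work. With one Bob, signals correspond to matchings in a bipartite graph, and the Birkhoff–von Neumann Theorem mixes them in the right proportions. With several, they correspond to matchings in a hypergraph, where that theorem fails. We prove a replacement, Theorem 2, under a bound on the largest eigenvalue of a weighted Laplacian. Its proof combines a heat flow with a fixed-point argument.

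The one-receiver problem goes back to Shannon (1949), and Iwamoto and Ohta (2011) treat square conditional matrices. The 2026 revision of Cavounidis et al. goes on to characterize the partial information that one Bob can be given. Schaefer, Khisti and Poor (2017) and Sun (2020) study rates of secret broadcast with keys that are independent of the message.

The closest mathematics concerns independent transversals. Building on Aharoni and Haxell (2000), Aharoni, Berger and Meshulam (2005) use an eigenvalue condition to produce *one* transversal; see also Aharoni, Berger and Joó (2026). Secrecy needs a random transversal with prescribed marginals. Aharoni, Berger and Ziv (2007) produce one under a degree condition, which in our problem reaches total load $1/2$. Theorem 2 obtains their conclusion from the eigenvalue condition and so removes the factor of two. It also proves the fractional version of an edge-colouring conjecture recorded by Aharoni, Charbit and Howard (2015).

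## 2. The Theorem

Write $Y=(Y_1,\dots,Y_k)$ and let $P_{XY}$ be given. A *solution* to Alice's problem is a finitely supported distribution $Q_{XYZ}$ with the following three properties, adapted from Cavounidis et al.

**Definition 1.** $Q_{XYZ}$ is **consistent** if its marginal on $(X,Y)$ is $P_{XY}$.

**Definition 2.** $Q_{XYZ}$ is **informative** if, for each $i$, the pair $(Y_i,Z)$ determines $X$ with probability one.

Thus the Bobs may not pool what they know.

**Definition 3.** $Q_{XYZ}$ is **perfectly secret** if $X$ and $Z$ are independent under it.

**Theorem 1.** *Fix $k\ge1$, positive numbers $\lambda_1,\dots,\lambda_k$, and a finitely supported prior $P_X$ with at least two states. Alice's problem has a solution for every finitely supported $P_{Y\mid X}$ that gives each Bob $i$ load at most $\lambda_i$ if and only if*
$$\lambda_1+\dots+\lambda_k\le1.$$

For sufficiency we need a decomposition theorem, proved in Section 3. Given a graph whose vertices are partitioned into classes, an *independent transversal* is a set of pairwise non-adjacent vertices with exactly one vertex in each class. For $h\in\mathbb R^V$ and $\sigma\subseteq V$, write $h(\sigma)=\sum_{v\in\sigma}h_v$.

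**Theorem 2.** *Let $G=(V,E)$ be a finite simple graph with vertex classes $V_1,\dots,V_n$. Let $p\in\mathbb R^V$ be positive, with $p(V_x)=1$ for every $x$. Suppose that*
$$\sum_{\{u,v\}\in E}p_up_v(h_u-h_v)^2\le\sum_{v\in V}p_vh_v^2\qquad\text{for all }h\in\mathbb R^V.\tag{1}$$
*Then there is a random independent transversal that contains each vertex $v$ with probability exactly $p_v$.*

*Proof of Theorem 1.* Number the states $1,\dots,n$ and put $\Lambda=\sum_i\lambda_i$.

**(Necessity).** Suppose $\Lambda>1$. Choose an integer $m$ so large that $1/m+\lambda_i/\Lambda\le\lambda_i$ for all $i$. In state $x$, draw one number uniformly from $\{(x-1)m+1,\dots,xm\}$ and give it to every Bob, with one exception. In state $2$, independently select one Bob, choosing Bob $i$ with probability $\lambda_i/\Lambda$, and give him the number $1$ instead.

Bob $i$'s column for the symbol $1$ sums to $1/m+\lambda_i/\Lambda$, and his other columns sum to at most $1/m$. So his load is at most $\lambda_i$.

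Suppose $Q$ is a solution. By consistency, $Q_{XYZ}(1,(1,\dots,1),z)>0$ for some $z$. By perfect secrecy, $Q_{XYZ}(2,y,z)>0$ for some $y$. By consistency again, $y_i=1$ for some $i$. On observing $(1,z)$, Bob $i$ therefore gives positive probability to both states $1$ and $2$. This contradicts informativeness.

**(Sufficiency).** Suppose $\Lambda\le1$. Let $V=\operatorname{supp}P_{XY}$, let $V_x$ consist of the pairs with state $x$, and set $p_{(x,y)}=P_{Y\mid X}(y\mid x)$. Join distinct vertices $(x,y)$ and $(x',y')$ when $y_i=y_i'$ for some $i$.

The vertices at which Bob $i$ sees a given symbol form a clique $J$. Its weight $p(J)$ is a column sum, so $p(J)\le\lambda_i$. Moreover,
$$\sum_{\{u,v\}\subseteq J}p_up_v(h_u-h_v)^2=p(J)\sum_{v\in J}p_vh_v^2-\Big(\sum_{v\in J}p_vh_v\Big)^2\le p(J)\sum_{v\in J}p_vh_v^2.$$
These cliques cover the edges, and each vertex lies in one of them for each Bob. Summing over them gives
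$$\sum_{\{u,v\}\in E}p_up_v(h_u-h_v)^2\le\Lambda\sum_vp_vh_v^2.\tag{2}$$

Theorem 2 now supplies probabilities $\alpha_T$ on independent transversals $T$, with marginals $p$. Use the transversals as public signals, and set
$$Q_{XYZ}(x,y,T)=P_X(x)\,\alpha_T\,\mathbf 1\{(x,y)\in T\}.$$
Summing over $T$ gives $P_X(x)p_{(x,y)}=P_{XY}(x,y)$, which is consistency. Summing over $y$ gives $P_X(x)\alpha_T$, because $T$ meets $V_x$ exactly once. This is perfect secrecy. Finally, distinct members of $T$ give Bob $i$ distinct symbols, so $(Y_i,T)$ identifies the state. ∎

For $k=1$ the threshold is that of Cavounidis et al. The counterexample is a weighted form of a familiar obstruction to rainbow matchings, in which one edge meets $k$ disjoint ones (Aharoni, Charbit and Howard, 2015, Example 4.9). It turns on a rare event, so one may ask how much Alice can really lose above the threshold. Let each Bob guess the state by a function of $(Y_i,Z)$, and say that Alice *succeeds* if every guess is right.

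**Proposition 3.** *Let $\Lambda>1$.*

*(a) If the loads total at most $\Lambda$, some consistent, perfectly secret signal and some guessing rules succeed with probability at least $1/\Lambda$ in every state.*

*(b) Let $k$ be a prime power, and let $\Lambda$ be either $k$ or a rational number at most $k-1$. There is a distribution with $X$ uniform and every load equal to $\Lambda/k$ for which every consistent, perfectly secret signal and all guessing rules succeed with probability at most $1/\Lambda$.*

*Proof.* (a) In the graph above, divide all weights by $\Lambda$ and add to each class an isolated vertex of weight $1-1/\Lambda$. By (2), the new weights satisfy (1). Let $Z$ be the random transversal from Theorem 2, drawn independently of $X$. Given $X=x$, set $Y=y$ if $Z$ contains $(x,y)$. If $Z$ contains the new vertex of class $x$, draw $Y$ afresh from $P_{Y\mid X}(\cdot\mid x)$. This is consistent. Each Bob guesses the state of the member of $Z$ that carries his symbol, if there is one. In the first case, which has probability $1/\Lambda$, all are right.

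(b) We use the lines of an affine plane, a standard source of examples in hypergraph matching (see Aharoni, Berger, Guo and Kotlar, 2024, Example 6.2). Write $\Lambda=n/m$ with $n,m$ positive integers. Let $U$ be uniform on the real interval $[0,n)$, and put $X=\lfloor U\rfloor$ and $B=\lfloor U/\Lambda\rfloor$. Each of the $m$ values of $B$ is compatible with at most $k$ states, and these are consecutive. Give each state $x$ a slope $s_x\in\mathbb F_k$ so that any $k$ consecutive states have distinct slopes. Index the Bobs by $\mathbb F_k$, take $W$ uniform on $\mathbb F_k$ and independent of $U$, and set
$$Y_i=(B,\ W+i\,s_X).$$
Every column sums to $\frac1k\sum_xP_{B\mid X}(b\mid x)=\Lambda/k$.

Two lines of different slopes meet. Hence any two outcomes with the same $B$ and different states look alike to some Bob. For each $z$ and $b$, success is therefore possible in at most one state, and so $\sum_xQ(\text{success}\mid x,z)\le m$. By secrecy, $X$ is uniform given $z$. The probability of success is thus at most $m/n$. ∎

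The case $n=k$, $m=1$ is the starkest. Every Bob holds a uniform key, independent of the state and as long as it. Even so, no secret broadcast makes them all right more often than a common blind guess does.

We note two combinatorial consequences of Theorem 2. First, suppose all classes have the same size $m$, at least the largest Laplacian eigenvalue of $G$. Then $p\equiv1/m$ satisfies (1), so $G$ has a fractional $m$-colouring by independent transversals. Aharoni, Berger and Ziv (2007) prove this for $m=2\Delta$, where $\Delta$ is the maximum degree, and the eigenvalue never exceeds $2\Delta$.

Second, take an $r$-uniform hypergraph, $r\ge2$, in which every edge meets a set $S$ exactly once. Suppose $\deg u\ge(r-1)\deg v$ for all $u\in S$ and $v\notin S$. Conjecture 4.12 in Aharoni, Charbit and Howard (2015) says that its chromatic index equals its maximum degree $\Delta$. Let the edges through $u\in S$ form a class, each with weight $1/\deg u$, and join edges that meet outside $S$. Each edge lies in $r-1$ cliques of weight at most $1/(r-1)$, so the derivation of (2) gives (1). We obtain a random matching that contains every edge with probability at least $1/\Delta$. Hence the *fractional* chromatic index is $\Delta$.

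## 3. The Decomposition

If Theorem 2 failed, some cost vector would make every independent transversal more expensive than $p$. We will map a finely divided simplex into independent sets that are cheap for a varying cost vector, and then find among them one that cannot be cheap. Finding transversals by such a map is the method of Aharoni and Haxell (2000). The new step is the control of costs in Lemma 5.

**Reduction to strict inequality.** For $0<\tau<1$, multiply $p$ by $\tau$ and add to each class an isolated vertex of weight $1-\tau$. Then (1) holds strictly for all $h\neq0$. The theorem for this instance gives a random independent set of $G$ with marginals $\tau p$ and at most one vertex per class. As $\tau\to1$, a subsequential limit of these laws has marginals $p$, and so meets every class almost surely. We may therefore assume that (1) is strict for $h\ne0$.

Let $A$ be the adjacency matrix of $G$. For $\kappa>1$ put
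$$M=\kappa A+D,\qquad D=\operatorname{diag}\Big(\frac{1-\kappa(Ap)_v}{p_v}\Big),$$
so that $Mp=\mathbf 1$. At the vector $(p_vh_v)_v$, the quadratic form of $M$ equals
$$\sum_vp_vh_v^2-\kappa\sum_{\{u,v\}\in E}p_up_v(h_u-h_v)^2.$$
We can thus fix $\kappa\in(1,2]$ for which $M$ is positive definite. Let $\mu$ be the largest entry of $M$, and fix $\theta\in(0,1)$ with
$$(1-\theta)\,n\mu\le\kappa-1.\tag{3}$$

**Chains.** Let $\mathcal I$ be the simplicial complex of independent sets of $G$, including the empty set. A *chain of size $j$* is an alternating real array $f_{v_1\dots v_j}$ that vanishes unless its indices form an independent $j$-set. We fix an order on each set $\sigma$ and write $f_\sigma$ for its coefficient. The boundary is $(\partial f)_\rho=\sum_vf_{v\rho}$. Chains of other complexes are defined in the same way. A *chain map* is a linear map that preserves size, commutes with $\partial$, and sends the empty face to the empty face.

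For a positive probability vector $q$ on $V$, put
$$q^\sigma=\prod_{v\in\sigma}q_v,\qquad\|f\|_q^2=\sum_\sigma\frac{f_\sigma^2}{q^\sigma}.$$
The adjoint $\delta_q$ of $\partial$ for this norm is given, on independent sets, by
$$(\delta_qf)_{v_0\dots v_j}=\sum_{i=0}^j(-1)^iq_{v_i}f_{v_0\dots\widehat{v_i}\dots v_j}.$$

The next lemma is a weighted form of the estimate behind Aharoni, Berger and Meshulam (2005), which descends from Garland (1973).

**Lemma 4.** *Every chain $f$ of $\mathcal I$ of size $j\ge1$ satisfies $\|\delta_qf\|_q^2\le(j+1)\|f\|_q^2$ and*
$$\sum_\sigma\frac{f_\sigma^2}{q^\sigma}\big(\kappa-(Mq)(\sigma)\big)\le\kappa\big(\|\partial f\|_q^2+\|\delta_qf\|_q^2\big).$$

*Proof.* The first bound follows from Cauchy–Schwarz and $\sum_vq_v=1$.

For the second, expand the squares. The diagonal terms of $\|\partial f\|_q^2$ give $f_\sigma^2/q^\sigma$ the coefficient $q(\sigma)$. Those of $\|\delta_qf\|_q^2$ give it the $q$-weight of the vertices that can be added to $\sigma$. Together these make $1-q(N(\sigma))$, where $N(\sigma)$ is the set of neighbours of $\sigma$.

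The cross terms of $\|\partial f\|_q^2$ are $f_{u\rho}f_{v\rho}/q^\rho$, over sets $\rho$ of size $j-1$ and ordered pairs $u\ne v$. Those of $\|\delta_qf\|_q^2$ are their negatives, over non-adjacent pairs only. Writing $f^\rho$ for the vector $(f_{v\rho})_v$, we get
$$\|\partial f\|_q^2+\|\delta_qf\|_q^2=\sum_\sigma\frac{f_\sigma^2}{q^\sigma}\big(1-q(N(\sigma))\big)+\sum_\rho\frac{(f^\rho)^\top Af^\rho}{q^\rho}.$$
Now $q(N(\sigma))\le(Aq)(\sigma)$. Since $M$ is positive definite,
$$\kappa\sum_\rho\frac{(f^\rho)^\top Af^\rho}{q^\rho}\ge-\sum_\rho\frac{(f^\rho)^\top Df^\rho}{q^\rho}=-\sum_\sigma\frac{f_\sigma^2}{q^\sigma}(Dq)(\sigma).$$
Multiply the identity by $\kappa$ and insert these two bounds. ∎

**Lemma 5.** *There is a constant $C$, depending only on $n$ and $M$, with the following property. Let $\mathcal B$ be a finite simplicial complex whose faces have at most $n$ vertices. Give each nonempty face $a$ a vector $c_a\in\mathbb R^V$ with smallest entry $0$, and suppose $\|c_a-c_b\|_\infty\le\eta$ whenever $\varnothing\ne b\subseteq a$. Then there is a chain map $\Phi$ from $\mathcal B$ to $\mathcal I$ such that, for every nonempty $a$,*
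$$\Phi(a)_\sigma\ne0\quad\Longrightarrow\quad c_a(\sigma)\le\theta\,p\cdot c_a+C\eta.\tag{4}$$

*Proof.* We use a flow to flatten the costs. We then run it backwards, while a heat equation moves a trivial chain map away from the sets that become expensive. Let $\beta\ge1$ be large and put $H=\beta^2$. Constants in $O(\cdot)$ may depend on everything except $\beta$.

*Step 1: flattening the costs.* For $w\in\mathbb R^V$ define
$$q_v=\frac{e^{w_v}}{\sum_ue^{w_u}},\qquad r_v=-\log q_v\ge0,\qquad F(w)=\log\sum_ue^{w_u}-\frac{p\cdot w}{n}=\frac{p\cdot r}{n}.$$
The last equality uses $p(V)=n$. The function $F$ is convex, with gradient $q-p/n$. For each nonempty face $a$, let $w_a(t)$ solve the replicator equation
$$\dot w=-M\nabla F(w)=\tfrac1n\mathbf 1-Mq,\qquad w_a(0)=-\beta c_a.$$
The right side is globally Lipschitz, so the solution exists for all $t$. Let $q_a(t)$ and $r_a(t)$ be the associated vectors. We need three facts, and write $\|w\|_*^2=w^\top M^{-1}w$.

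First, nearby trajectories stay close. By convexity,
$$\tfrac{d}{dt}\tfrac12\|w_a-w_b\|_*^2=-(w_a-w_b)\cdot\big(\nabla F(w_a)-\nabla F(w_b)\big)\le0.$$
By equivalence of norms, $\|w_a-w_b\|_\infty\le L\beta\eta$ for $\varnothing\ne b\subseteq a$, where $L$ depends only on $M$. Hence
$$\|r_a(t)-r_b(t)\|_\infty\le2L\beta\eta\qquad\text{for all }t\ge0.\tag{5}$$

Second, the costs become bounded. The function $F$ is nonincreasing along the flow, and $\frac d{dt}\frac12\|w\|_*^2=-w\cdot\nabla F(w)\le F(0)-F(w)$. Integration gives
$$F(w_a(H))\le F(0)+\frac{\|\beta c_a\|_*^2}{2H}=O(1).$$
Since $p>0$ and $r\ge0$, it follows that
$$\|r_a(H)\|_\infty=O(1).\tag{6}$$

Third, differentiation gives $\dot r=Mq-\gamma\mathbf 1$, where $\gamma=q^\top Mq\in[0,\mu]$. As $Mp=\mathbf 1$, we have $p\cdot\dot r=1-n\gamma$. Define
$$\omega_{a,\sigma}=r_a(\sigma)-\theta\,p\cdot r_a.$$
For $|\sigma|\le n$, inequality (3) yields
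$$\dot\omega_{a,\sigma}=(Mq_a)(\sigma)-|\sigma|\gamma-\theta(1-n\gamma)\ \ge\ (Mq_a)(\sigma)-\kappa.\tag{7}$$

*Step 2: running backwards.* For $s\in[0,H]$, evaluate everything above at time $t=H-s$. Put $\delta_a=\delta_{q_a}$ and
$$|f|_a^2=\sum_\sigma f_\sigma^2e^{\omega_{a,\sigma}}=e^{-\theta p\cdot r_a}\|f\|_{q_a}^2.$$
The scalar factor is the same for all sizes, so $\delta_a$ is still adjoint to $\partial$. For a *fixed* chain $f$ of size between $1$ and $n$, (7) and Lemma 4 give
$$\tfrac d{ds}|f|_a^2\le2|\partial f|_a^2+2|\delta_af|_a^2.\tag{8}$$

Fix $v_0\in V$. At $s=0$, let $\Phi$ be the chain map that sends every vertex of $\mathcal B$ to $v_0$ and every larger face to $0$. Let it evolve by the linear differential equation
$$\frac{d\Phi}{ds}=-(\partial\Psi+\Psi\partial),\qquad\text{where }\Psi(\varnothing)=0\text{ and }\Psi(a)=\delta_a\Phi(a)\text{ for }a\ne\varnothing.$$
The right side commutes with $\partial$ and vanishes on the empty face, so $\Phi$ remains a chain map. For $f=\Phi(a)$ we obtain
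$$\begin{aligned}
\tfrac d{ds}|f|_a^2&\le2|\partial f|_a^2+2|\delta_af|_a^2-2\langle f,\ \partial\delta_af+\Psi(\partial a)\rangle_a&&\text{(by (8))}\\
&=2|\partial f|_a^2-2\langle f,\Psi(\partial a)\rangle_a&&\text{(adjointness)}\\
&\le2|\Phi(\partial a)|_a^2+2|f|_a\,|\Psi(\partial a)|_a&&\text{(chain map, Cauchy–Schwarz).}
\end{aligned}\tag{9}$$

*Step 3: induction on size.* Let $N_0=1$. For $1\le j\le n$, let $N_j$ be the least number that is at least $1$ and bounds $|\Phi(a)|_a$ for all $s\in[0,H]$ and all faces $a$ of size $j$. By (6), the values at $s=0$ are bounded by some $K\ge1$ independent of $\beta$.

Put $R=e^{2nL\beta\eta}$. By (5), $|f|_a\le R|f|_b$ whenever $\varnothing\ne b\subseteq a$ and $f$ has size at most $n$. We claim that for $a$ of size $j$, both $|\Phi(\partial a)|_a$ and $|\Psi(\partial a)|_a$ are at most
$$W_j:=n^2RN_{j-1}.$$
For $j\ge2$, sum over the $j$ faces in $\partial a$ and use the first bound of Lemma 4. For $j=1$, the two norms are $e^{-\theta p\cdot r_a/2}\le1$ and $0$.

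Integrating (9) now gives $N_j^2\le K^2+2H(W_j^2+W_jN_j)$. Since $H\ge1$, this implies $N_j\le K+4HW_j$. By induction,
$$N_j=O(\beta^{2n}R^n)\qquad\text{for all }j\le n.$$

*Step 4: the limit.* At $s=H$ we have $t=0$, where $r_a=\beta c_a+O(1)$. The final chain map therefore satisfies
$$\Phi(a)_\sigma^2\le O(\beta^{4n})\exp\Big(\beta\big[4n^2L\eta+\theta\,p\cdot c_a-c_a(\sigma)\big]\Big).$$
Take $C=4n^2L$. As $\beta\to\infty$, every coefficient that (4) requires to vanish tends to zero. The chain maps form a finite-dimensional affine space. Its projection onto those coefficients is an affine space too, and so is closed. It therefore contains $0$. ∎

*Proof of Theorem 2.* Suppose $p$ is not a convex combination of indicator vectors of independent transversals. Then some $g\in\mathbb R^V$ has $g(T)>p\cdot g$ for every independent transversal $T$. If there are none, take $g=0$.

Let $\Sigma$ be the simplex of probability vectors $\xi$ on $\{1,\dots,n\}$, and let $\Sigma_S$ be its face of vectors supported in $S$. Define a continuous family of costs by
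$$c^\xi_v=\xi_x+\big(\min_{x'}\xi_{x'}\big)g_v-d(\xi)\qquad(v\in V_x),$$
where the scalar $d(\xi)$ makes the smallest entry zero. Call an independent set an *$S$-transversal* if it consists of one vertex from each $V_x$ with $x\in S$.

We claim that there is $\varepsilon>0$ with
$$c^\xi(\sigma)-\theta\,p\cdot c^\xi\ge\varepsilon\tag{10}$$
for every nonempty $S$, every $\xi\in\Sigma_S$ and every $S$-transversal $\sigma$. If $\xi$ has a zero coordinate, then $c^\xi_v=\xi_x$ on $V_x$. So $c^\xi(\sigma)=p\cdot c^\xi=1$, and the left side is $1-\theta$. Otherwise $S=\{1,\dots,n\}$, and since $|\sigma|=p(V)=n$, the left side equals
$$\big(\min_x\xi_x\big)\big(g(\sigma)-p\cdot g\big)+(1-\theta)\,p\cdot c^\xi>0.$$
There are finitely many pairs $(S,\sigma)$, so the claim follows by compactness.

Let $\mathcal B$ be an iterated barycentric subdivision of $\Sigma$. For each nonempty face $a$, let $c_a$ be the cost at its barycentre. If the subdivision is fine enough, Lemma 5 applies with $C\eta<\varepsilon$. Let $\Phi$ be the chain map it provides.

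Let $\mathrm{sd}$ be the subdivision chain map. It sends the face $S$ of $\Sigma$ to a signed sum of the faces of $\mathcal B$ that have size $|S|$ and lie in $\Sigma_S$. Let $\pi$ be the chain map from $\mathcal I$ to $\Sigma$ induced by sending every vertex of $V_x$ to $x$. It sends an $S$-transversal to $\pm S$, and a set that repeats a class to $0$.

The composite $\Gamma=\pi\circ\Phi\circ\mathrm{sd}$ is a chain map from $\Sigma$ to itself. The Hopf trace formula (Munkres, 1984, §22) says that the alternating sum of the traces of such a map on chains of positive size equals the alternating sum of its traces on homology. The only nonzero homology of $\Sigma$ is $H_0=\mathbb R$. There $\Gamma$ acts as the identity, since it fixes the empty face and so preserves the sum of the vertex coefficients. Hence its diagonal entries satisfy
$$\sum_{S\ne\varnothing}(-1)^{|S|-1}\Gamma_{SS}=1.$$

Some $\Gamma_{SS}$ is therefore nonzero. This requires a face $a$ of $\mathcal B$ inside $\Sigma_S$ and an $S$-transversal $\sigma$ with $\Phi(a)_\sigma\ne0$. By (4), $c_a(\sigma)-\theta\,p\cdot c_a<\varepsilon$. The barycentre of $a$ lies in $\Sigma_S$, so this contradicts (10). ∎

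## 4. Conclusion

The column-sum test for perfect secrecy extends to any number of receivers, provided they share a single unit of load. Within that budget, one public signal can inform them all, however their private signals are correlated. Any larger budget admits a counterexample, even with two states. Our proof establishes existence only. Whether the public signal can be generated in polynomial time all the way up to the threshold is a question we leave open.
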